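# A Simplified Convergence Proof for Oja's Principal Component Neuron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oja's averaged learning equation is considered for a nonzero positive semidefinite correlation matrix whose largest eigenvalue is simple, with unit eigenvector $c$. On the half-space $z^Tc>0$, the quotient $\|z-c\|^2/z^Tc$ is shown to decay exponentially along every solution. This one inequality yields both parts of Oja's theorem, the domains of attraction and exponential stability, without solving or linearizing the equation.

**Key words:** Oja's rule – Principal components – Lyapunov functions – Exponential stability

## 1. Introduction

Oja (1982) derived a self-normalizing Hebbian rule for a linear neuron. Averaged over the inputs, the rule moves the weight vector $z(t)\in\mathbb R^n$ according to

$$\dot z=Cz-(z^TCz)z, \tag{1}$$

where $C$ is the correlation matrix of the inputs. His theorem concerns the case where the largest eigenvalue of $C$ is simple, with unit eigenvector $c$. It says that $c$ and $-c$ are exponentially stable, and that they attract the half-spaces $z^Tc>0$ and $z^Tc<0$. The initial vector may have any length, and $C$ may be singular.

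The original proof obtains stability from a general theorem (Hale, 1969) and attraction from linear equations for the ratios of the eigencoordinates of $z$ (see Oja and Karhunen, 1985). The shortest complete earlier argument known to me starts from the explicit solution of (1) (Yan et al., 1994; Wyatt and Elfadel, 1995), which remains a principal tool in recent work (Tsuzuki and Ohki, 2025; Martin et al., 2026). Lyapunov functions for rules of this kind were studied by Plumbley (1995) and by Wyatt and Elfadel (1995). Closest in spirit to this note is the inequality $\dot a\ge\delta a(1-a^2)$, where $a=z^Tc\geq 0$ and $\delta$ is the spectral gap (Chou and Wang, 2020, Eq. (1.9) of the arXiv version). It settles the case $\|z(0)\|=1$ at once, but it can fail off the unit sphere.

Here we give a scalar inequality that holds on the entire half-space and contains the whole theorem. Sections 2 and 3 form the complete proof. Sec. 4 is a supplement on the optimal rate, and Sec. 5 compares the proof with the earlier ones.

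## 2. A Weighted Distance to the Principal Eigenvector

Let $C\ne0$ be symmetric and positive semidefinite. Assume that its largest eigenvalue $\lambda$ is simple, and let $Cc=\lambda c$, $\|c\|=1$. Let $\mu\ge0$ be the second largest eigenvalue, that is, the maximum of $w^TCw$ over unit vectors $w\perp c$. If $n=1$, put $\mu=0$. Then $\delta=\lambda-\mu>0$. (The condition $C\neq0$ is automatic for $n\ge2$. For $n=1$ it is necessary, as (1) would otherwise read $\dot z=0$.)

Write

$$a=z^Tc,\qquad \rho=\|z\|,\qquad q=z^TCz.$$

Splitting $z$ into $ac$ and a vector orthogonal to $c$ gives

$$0\le q\le\lambda a^2+\mu(\rho^2-a^2)=\mu\rho^2+\delta a^2. \tag{2}$$

Taking the inner product of (1) with $c$ and with $2z$ gives

$$\dot a=(\lambda-q)a,\qquad \frac{d}{dt}\rho^2=2q(1-\rho^2). \tag{3}$$

On the half-space $a>0$, we measure the error by

$$V=\frac{\|z-c\|^2}{z^Tc}=\frac{1+\rho^2}{a}-2. \tag{4}$$

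## 3. Asymptotic Analysis

From the theory of differential equations we need only the basic existence theorem: for a smooth vector field on $\mathbb R^n$, solutions exist locally, and a maximal solution that stays bounded in forward time is defined for all $t\ge0$ (Hale, 1969, Ch. I).

**Theorem.** *Suppose that $C\neq0$ is symmetric and positive semidefinite and has a simple largest eigenvalue, with unit eigenvector $c$ and gap $\delta$ as in Sec. 2. Every solution of* (1) *with $z(0)^Tc>0$ exists for all $t\ge0$ and satisfies*

$$\|z(t)-c\|^2\le\frac{\max\{1,\|z(0)\|\}}{z(0)^Tc}\;e^{-\delta t}\,\|z(0)-c\|^2. \tag{5}$$

*In particular, $z(t)\to c$. If $z(0)^Tc<0$, the same holds with $-c$ in place of $c$. Both $c$ and $-c$ are uniformly exponentially stable, hence uniformly asymptotically stable.*

*Proof.* By (3), $a(t)=a(0)\exp\int_0^t(\lambda-q)$ stays positive, and $\rho$ cannot increase while $\rho>1$. Thus

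$$0<a\le\rho\le\max\{1,\|z(0)\|\}, \tag{6}$$

and the solution exists for all $t\ge 0$. Differentiating (4) with the help of (3), we obtain

$$
\begin{aligned}
a\dot V&=q(3-\rho^2)-\lambda(1+\rho^2)\\
&\le 2q/\rho-\lambda(1+\rho^2) &&\text{since } q\ge0 \text{ and } 3\le\rho^2+2/\rho,\\
&\le 2\mu\rho+2\delta a-\lambda(1+\rho^2) &&\text{by (2) and } 0<a\le\rho,\\
&\le 2\delta a-\delta(1+\rho^2)=-\delta aV &&\text{since } \mu\geq0 \text{ and } 2\rho\le1+\rho^2.
\end{aligned}
$$

The two inequalities for $\rho$ are the arithmetic–geometric mean inequality, applied to $\rho^2,1/\rho,1/\rho$ and to $1,\rho^2$. Hence $e^{\delta t}V$ is nonincreasing. As $\|z-c\|^2=aV$, this and (6) give (5).

If $\|z(0)-c\|\le\frac12$, then $z(0)^Tc\ge\frac12$ and $\|z(0)\|\le\frac32$, so the fraction in (5) is at most $3$. This is exponential stability, and it is uniform in the initial time because (1) is autonomous. The assertions for $-c$ follow because $-c$ satisfies the same hypotheses as $c$. ∎

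By (3), the hyperplane $a=0$ is invariant. The two open half-spaces are therefore exactly the domains of attraction.

As an illustration, take Oja's matched filter example, $C=xx^T+\sigma^2I$ with $\|x\|=1$ and $n\ge2$. Here $c=x$ and $\delta=1$, so the bound (5) depends on neither the noise level nor the dimension.

## 4. A General Approach to Constructing Such Lyapunov Functions

The exponent in (5) suffices for the theorem, but the optimal one is twice as large. It can be reached by the same method. Keep the hypotheses of the theorem, with $a(0)>0$. Put $s=\rho^2$ and consider

$$W=\frac{f(s)}{a^p},\qquad 0<p\le2,$$

where $f$ is positive and continuously differentiable on $(0,\infty)$. From (3),

$$\dot W=p\,[\,q\,g(s)-\lambda\,]\,W,\qquad g(s)=1+\frac{2(1-s)f'(s)}{p\,f(s)}. \tag{7}$$

Suppose that for all $s>0$,

$$s\,g(s)\le1,\qquad s^{1-p/2}f(s)\,g(s)\le1. \tag{8}$$

Then $q\,g(s)\le\mu+\delta/W$. This is clear if $g(s)\le0$. If $g(s)>0$, it follows from (2), (8) and $a^2\le a^ps^{1-p/2}$. Substitution in (7) yields

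$$\frac{d}{dt}(W-1)\le-p\,\delta\,(W-1). \tag{9}$$

The choice $p=1$, $f(s)=(1+s)/2$ satisfies (8) and gives $W-1=V/2$. This is the case treated in Sec. 3.

Now take $p=2$ and $f(s)=e^{s-1}$. Then $g(s)=2-s$, and (8) holds because $s(2-s)\le1$ and $2-s\le e^{1-s}$. Using $\log u\le u-1$ twice, we get

$$\|z-c\|^2=s+1-2a\le s-1-2\log a=\log W\le W-1.$$

Hence (9) gives, whenever $z(0)^Tc>0$,

$$\|z(t)-c\|^2\le\left[\frac{e^{\|z(0)\|^2-1}}{(z(0)^Tc)^2}-1\right]e^{-2\delta t}. \tag{10}$$

For $n\ge2$ this exponent cannot be improved. Let $b$ be the component of $z$ along a unit eigenvector for $\mu$. As in Oja's proof, $b/a$ satisfies $\frac{d}{dt}(b/a)=-\delta\,b/a$. Therefore $\|z(t)-c\|\ge|b(t)|=a(t)\,|b(0)/a(0)|\,e^{-\delta t}$, where $a(t)\to1$.

This second function has a classical origin. The squared eigencoordinates of $z$ obey a Lotka–Volterra system, and $\log W=s-1-\log a^2$ is the Volterra-type function familiar from competition models (Goh, 1977; Hsu, 1978). On the unit sphere, (9) for this function is equivalent to the inequality of Chou and Wang quoted in Sec. 1.

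## 5. Discussion

The natural standard of comparison is the proof from the explicit solution

$$z(t)=\frac{e^{tC}z(0)}{\left(1-\|z(0)\|^2+\|e^{tC}z(0)\|^2\right)^{1/2}}. \tag{11}$$

In that proof one checks that the radicand stays positive, verifies (11), and identifies it with the given solution. Convergence then follows from the spectral asymptotics of the numerator and the denominator. Stability takes a further argument: either an estimate of (11) that is uniform in $z(0)$ and proportional to $\|z(0)-c\|$, or the Jacobian $C-\lambda I-2\lambda cc^T$ together with the theorem on stability by linearization. The proof by ratios of eigencoordinates is also divided into parts, since the ratios determine only the direction of $z$ and leave its length and the stability to be treated separately.

For convergence alone, the route through (11) is short too, and it also describes the solutions inside the hyperplane $z^Tc=0$. The simplification claimed here concerns the full theorem. Sec. 3 estimates the derivative of one rational function, using only (2), $a\le\rho$ and the arithmetic–geometric mean inequality. It needs no matrix exponential, no expansion in an eigenbasis, no linearization and no invariance principle. Direction and length are controlled together, and attraction and stability are both read off from (5), with explicit constants.

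The function (4) also has a geometric meaning, which the proof does not use. Give the half-space $z^Tc>0$ the Poincaré metric $\|dz\|/z^Tc$. The classical formula for the hyperbolic distance $d$ (Beardon, 1983) then reads $\cosh d(z,c)=1+V/2$. So the weight vector approaches $c$ monotonically in the hyperbolic geometry of its domain of attraction. I know of no earlier use of this function for Eq. (1).
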